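# The Matrix–Vector Cost of Following the Central Path in Second-Order Cone Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The running time of the inexact-feasible quantum interior point method of Augustino, Terlaky and Zuluaga contains the product $\sqrt n\,\kappa$, where $n$ is the number of cones and $\kappa$ bounds the condition numbers of the Newton systems. We study how far this product can be reduced when the data are accessed through matrix–vector products. We consider problems with a given central starting point, well-conditioned bases, and Newton matrices whose smallest singular value is at least $1/\kappa$ times a bound on the iterates.

For $\kappa\ge n$ and cones of unrestricted dimension, halving the duality gap inside the short-step neighborhood takes $\Theta(\sqrt n\,\kappa)$ products. A method that leaves the neighborhood needs only $O(n^{1/4}\kappa)$ products per halving. Any method needs $\Omega(n^{1/5}\kappa)$ products to divide the gap by $n^{2/3}/2$. The lower bounds hold for deterministic algorithms, and for randomized algorithms whose products carry a small adversarial error that does not shrink with the dimension. They limit black-box use of a quantum linear system solver, but they are not quantum query lower bounds.

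## 1 Introduction

A second-order cone optimization problem (SOCOP) and its dual have the form

$$\min\{c^\top x: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^\top y: A^\top y+s=c,\ s\in\mathcal K\},$$

where $\mathcal K\subset\mathbb R^K$ is a product of $n$ cones $\{(x_{i0},\bar x_i):x_{i0}\ge\|\bar x_i\|\}$. Half-lines are allowed as cones. A short-step interior point method (IPM) halves the duality gap with $O(\sqrt n)$ Newton steps, however large $K$ is. If an iterative or quantum solver computes each step at a cost proportional to the condition number $\kappa$, the total cost is proportional to $\sqrt n\,\kappa$.

There are reasons to doubt that these two factors must be multiplied. Consecutive Newton systems are similar, so work done on one might be reused on the next. A well-conditioned central path might also be traversed in long jumps. We show that reuse gives no worst-case saving. Long jumps give a polynomial saving, but they cannot remove the dependence on $n$.

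### 1.1 Literature Review

Augustino, Terlaky and Zuluaga [3] write the Newton step in fixed bases of the nullspace and rowspace of $A$, so that inexact solves preserve feasibility. They state a running time of $\tilde O(\sqrt nK\theta\kappa)$ for the resulting quantum IPM, where $\theta$ is a block-encoding normalization, and they ask whether the dependence on $\kappa$ can be improved. Dalzell et al. [5] give resource estimates for related methods. The revised algorithm of [2] adds an outer refinement loop and accounts differently for the solver, but its inner loop still takes short steps.

Each factor has been studied separately. One linear system requires $\Omega(\kappa\log(1/\epsilon))$ matrix–vector products. This is classical for deterministic algorithms [10], and Dereziński, Epperly and Meyer [6] proved it for randomized ones; see also [15]. Harrow, Hassidim and Lloyd [8] give a quantum analogue of the factor $\kappa$. Nesterov and Todd [12] show that short primal-dual steps require order $\sqrt n$ iterations per halving, and iteration lower bounds for longer steps appear in [1, 7].

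These bounds cannot simply be multiplied. Indeed, Krylov recycling [13] is designed to share work among successive systems. A product lower bound is known for computing several eigenvectors [16], but we know of no published one for central paths. On the algorithmic side, the closest work we know is that of Xiong and Freund [18], who relate the cost of a restarted first-order method to the geometry of the central path.

### 1.2 Contributions

We count products with $A$, a nullspace basis $Q$, and their transposes, on problems that are *$\kappa$-conditioned* in the sense of Definition 1. This assumption is stronger than a bound on the condition number alone. That strengthens our lower bounds and restricts our upper bounds. We prove the following.

*(i)* Following the central path while the gap is halved costs $\Theta(\sqrt n\,\kappa)$ products (Theorems 1 and 2).

*(ii)* The gap can be reduced to $2\epsilon$ times its initial value with $O(n^{1/4}\kappa\log(1/\epsilon))$ products (Theorem 1). Thus path following is polynomially slower than the best method.

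*(iii)* For $\epsilon=n^{-2/3}$, this task requires $\Omega(n^{1/5}\kappa)$ products, whether or not the algorithm follows the path (Theorem 3).

The lower bounds assume that $n$ is even and large, that $\kappa\ge n$, and that the algorithm is of one of the two types in Section 2.2. We do not close the gap between the exponents $1/5$ and $1/4$.

Since $K$ products reveal $A$ and $Q$ entirely, hard instances must have $K$ much larger than $\kappa$. In particular, they cannot satisfy the simplifying assumption $\kappa=\Omega(K)$ of [3]. For the same reason, neither lower bound holds in this range of $\kappa$ for linear optimization, where $K=n$.

Our proofs use several known ideas: restarted acceleration [14], tridiagonal chains and resisting oracles [10, 11], random rotations [17], and repeated constraints that steer the central path [7].

Section 2 fixes the notation and the model, and Section 3 proves the upper bounds. Section 4 develops a family of self-dual problems, from which Section 5 derives the lower bounds. Section 6 lists open questions.

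## 2 Preliminaries

### 2.1 The central path and its neighborhood

For one cone, the eigenvalues of $x=(x_0,\bar x)$ are $x_0\pm\|\bar x\|$, their product is $\det x$, and $x^{-1}=(x_0,-\bar x)/\det x$. The Jordan product is $x\circ s=(x^\top s,\ x_0\bar s+s_0\bar x)$, with unit $e=(1,0)$. It satisfies $\|x\circ s\|\le\sqrt2\|x\|\|s\|$.

For interior $x$, let $T_x$ be the symmetric matrix with eigenvalues $x_0\pm\|\bar x\|$ on the vectors $(1,\pm\bar x/\|\bar x\|)$ and eigenvalue $\sqrt{\det x}$ on their orthogonal complement. It is an automorphism of the cone, with $T_xe=x$ and $T_{x^{-1}}=T_x^{-1}$. These notions extend blockwise to $\mathcal K$; see [3, 9].

The barrier $F(x)=-\frac12\sum_i\ln\det x_i$ has gradient $-x^{-1}$ and Hessian $T_x^{-2}$. Put $\|u\|_x=\|T_x^{-1}u\|$. The function $2F$ is self-concordant, so by [11, Theorems 4.1.5 and 4.1.6],

$$\sqrt2\|x'-x\|_x\le\tfrac12\quad\Longrightarrow\quad x'\in\operatorname{int}\mathcal K\ \text{ and }\ \tfrac12\|u\|_x\le\|u\|_{x'}\le2\|u\|_x. \tag{1}$$

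The central point $(x_\mu,s_\mu)$ is the unique strictly feasible pair with $x\circ s=\mu e$, or equivalently $s=\mu x^{-1}$. Write $\mu(x,s)=x^\top s/n$. The short-step neighborhood $\mathcal N_2(\gamma)$ consists of the strictly feasible pairs with

$$\sqrt2\,\|T_xs-\mu(x,s)e\|\le\gamma\,\mu(x,s).$$

Throughout, $\gamma\in(0,1/3]$ is fixed. The following standard lemma compares this neighborhood with distance to the path.

**Lemma 1.**

*(a) If $(x,s)\in\mathcal N_2(\gamma)$ and $\mu=\mu(x,s)$, then $\|x-x_\mu\|_x\le8^{-1/2}$.*

*(b) Suppose $(x,s)$ satisfies the linear constraints, and $\|x-x_\nu\|_{x_\nu}$ and $\|s-s_\nu\|_{s_\nu}$ are at most $\gamma/5$. Then $(x,s)\in\mathcal N_2(\gamma)$ and $|\mu(x,s)-\nu|\le\nu/7$.*

*Proof.* (a) The Newton decrement of $2(c^\top x/\mu+F(x))$ on the primal affine space is at most $\sqrt2\|T_x(s/\mu-x^{-1})\|\le\gamma$. A self-concordant function with decrement at most $\gamma<1$ has its minimizer within Hessian distance $\gamma/(1-\gamma)$ [11, Theorem 4.1.13]. Hence $\sqrt2\|x-x_\mu\|_x\le1/2$.

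(b) Both points are interior by (1). Write $T_{x_\nu}^{-1}x=e+h$ and $T_{x_\nu}s=\nu(e+h')$. The Jordan product of these vectors is $\nu(e+g)$, where $g=h+h'+h\circ h'$ and $\|g\|\le0.42\gamma\le1/7$. Thus $\mu:=\mu(x,s)=\nu(1+e^\top g/n)$ is within $\nu/7$ of $\nu$. By [9, Lemma 9],

$$\|T_xs-\mu e\|\le\|(T_{x_\nu}^{-1}x)\circ(T_{x_\nu}s)-\mu e\|.$$

The right side is at most $\nu\|g\|\le\gamma\mu/\sqrt2$. ∎

### 2.2 The Newton matrix and the oracle model

An algorithm is given $\mathcal K$ and the central point $(x^0,s^0)$ at $\mu=1$. Without loss of generality $c=s^0$. Let the columns of $Q$ be a basis for the nullspace of $A$, which has full row rank. The algorithm reports points by their coordinates $(z,y)$, where

$$x=x^0+Qz,\qquad s=s^0-A^\top y.$$

On the central path, the Newton matrix of [3, Eq. (33)] with Nesterov–Todd scaling is

$$M_\mu=\begin{bmatrix}T_{s_\mu}Q&-T_{x_\mu}A^\top\end{bmatrix}.$$

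Its two blocks have orthogonal ranges, because $T_{s_\mu}T_{x_\mu}=\mu I$. Differentiating $s_\mu=\mu x_\mu^{-1}$ in $\mu$ gives

$$M_\mu(\dot z_\mu,\dot y_\mu)=T_{s_\mu}\dot x_\mu+T_{x_\mu}\dot s_\mu=e. \tag{2}$$

**Definition 1.** A problem is *$\kappa$-conditioned on $[\epsilon,1]$*, where $\kappa\ge1$, if the singular values of $A$ and $Q$ lie in $[1/4,4]$ and there is a number $\omega$ such that

$$\|T_{x_\mu}\|\le\omega,\qquad\|T_{s_\mu}\|\le\omega,\qquad\sigma_{\min}(M_\mu)\ge\omega/\kappa\qquad\text{for all }\mu\in[\epsilon,1].$$

The algorithm is given $\omega$ and $\kappa$.

For such a problem $M_\mu$ has condition number at most $4\kappa$. It is natural to bound the factors of $M_\mu$ separately, because [3] block-encodes the matrix as a product, and the normalization of a product encoding is at least the product of the norms of the factors.

The conditioning persists throughout $\mathcal N_2(\gamma)$. There the Nesterov–Todd point $\tilde x=Gx$ has eigenvalues of order $\sqrt\mu$, and $T_{\tilde x}^2=GT_x^2G$. By Lemma 1(a) and (1), $G^2$ is spectrally equivalent to $\mu T_{x_\mu}^{-2}$. The Newton matrix is the arrow matrix of $\tilde x$ times $[GQ,\,-G^{-1}A^\top]$, whose blocks are again orthogonal. Its condition number is therefore $O(\kappa)$.

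A *product* is the multiplication of a vector by $A$, $A^\top$, $Q$ or $Q^\top$. Products are the only access to these matrices, and all other computation is free. Our lower bounds cover two types of algorithms.

- **Type D.** The algorithm is deterministic and products are exact.
- **Type R.** The algorithm is randomized and succeeds with probability at least $2/3$. A product with $v$ has an adversarial error of norm at most $\xi\|v\|$, where $\xi>0$ may depend on $n$ and $\kappa$ but not on $K$.

We consider two tasks.

- **PATH.** For a problem that is $\kappa$-conditioned on $[1/4,1]$, report a piecewise linear curve in $\mathcal N_2(\gamma)$ from $(x^0,s^0)$ to a pair with $\mu(x,s)\le1/2$. A short-step IPM produces such a curve.
- **OPT$(\epsilon)$.** For a problem that is $\kappa$-conditioned on $[\epsilon,1]$, where $\epsilon\le1/2$, report a feasible pair with $x^\top s\le2n\epsilon$.

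## 3 An Accelerated Barrier Method for SOCOPs

By (2), a well-conditioned central path is short in the Euclidean norm. The next lemma shows that the cost of a jump along it grows only as the square root of the jump's length.

**Lemma 2.** *Let a problem be $\kappa$-conditioned on $[\epsilon,1]$. Let $\nu\in[\epsilon,1]$, $\rho=\kappa\nu/\omega$, $D\ge1$ and $0<\delta\le1/3$. Given $z$ with $\|z-z_\nu\|\le D\rho$, one can find $z'$ with*

$$\|Q(z'-z_\nu)\|_{x_\nu}\le\delta\qquad\text{and}\qquad\|z'-z_\nu\|\le\delta\rho$$

*using $O(\kappa(\sqrt D+1/\delta))$ exact products. The same holds for the dual variable $y$.*

*Proof.* Put $\ell=\nu/(2\omega)$. Let $\psi$ equal $-\ln$ on $[\ell,\infty)$, and continue it to the left by its second-order Taylor polynomial at $\ell$. Define

$$\tilde F(x)=\frac12\sum_i\big[\psi(x_{i0}+\|\bar x_i\|)+\psi(x_{i0}-\|\bar x_i\|)\big],\qquad f(z)=\frac{c^\top Qz}{\nu}+\tilde F(x^0+Qz).$$

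The eigenvalues of $\nabla^2\tilde F$ are values of $\psi''$ and divided differences of $\psi'$, so they lie in $(0,\ell^{-2}]$. Hence $f$ is convex, and its gradient is Lipschitz with constant $64\omega^2/\nu^2$. One gradient costs two products.

Let $r(z)=\|Q(z-z_\nu)\|_{x_\nu}$. By Definition 1,

$$r(z)=\|T_{s_\nu}Q(z-z_\nu)\|/\nu\ge\|z-z_\nu\|/\rho. \tag{3}$$

The eigenvalues of $x_\nu=\nu s_\nu^{-1}$ are at least $2\ell$. If $r(z)\le1/3$, then $x=x^0+Qz$ satisfies $x-x_\nu/2\in\mathcal K$, so $\tilde F(x)=F(x)$. It follows that $z_\nu$ minimizes $f$. By (1) and convexity,

$$f(z)-f(z_\nu)\ge\begin{cases}r(z)^2/8,&r(z)\le1/3,\\ r(z)/24,&r(z)\ge1/3.\end{cases} \tag{4}$$

After $k$ steps, Nesterov's accelerated method has error at most $2/k^2$ times the Lipschitz constant times the squared initial distance [4, Theorem 4.4]. Here that bound is $128\kappa^2D^2/k^2$.

Take $k=\lceil80\kappa\sqrt D\rceil$. The error is then at most $D/48$, so $r\le D/2$ by (4). By (3) we may restart with $D/2$ in place of $D$. Repeating until $D\le1$ costs $O(\kappa\sqrt D)$ steps in total. A last run of $\lceil32\kappa/\delta\rceil$ steps gives error at most $\delta^2/8$, and hence $r\le\delta$.

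For the dual, replace $(c,x^0,Q)$ by $(x^0,s^0,-A^\top)$. ∎

Long and short jumps now give the two upper bounds.

**Theorem 1.** *There are algorithms of type D that solve OPT$(\epsilon)$ with $O(n^{1/4}\kappa\log(1/\epsilon))$ products and, for fixed $\gamma$, solve PATH with $O(\sqrt n\,\kappa)$ products.*

*Proof.* By (2), $\|(\dot z_\mu,\dot y_\mu)\|\le\sqrt n\,\kappa/\omega$. So for $\mu/2\le\nu\le\mu$, the output of Lemma 2 at $\mu$ is a valid input at $\nu$ with

$$D=1+\sqrt n\,(\mu-\nu)/\nu.$$

For OPT$(\epsilon)$, take $\delta=1/15$ and the targets $\nu_j=\max\{2^{-j},\epsilon\}$. Each jump costs $O(n^{1/4}\kappa)$ products, and Lemma 1(b) shows that the last pair solves the task.

For PATH, take $\delta=\gamma/20$ and $\nu=\mu/(1+\delta/\sqrt n)$, and stop when $\nu\le1/3$. There are $O(\sqrt n)$ jumps, each of cost $O(\kappa)$. The two terms in (2) are orthogonal, so $\|\dot x_\mu\|_{x_\mu}\le\sqrt n/\mu$. Integrating and using (1) gives $\|x_\mu-x_\nu\|_{x_\nu}\le2\delta$.

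By (1) again, both the old and the new iterate are within $4\delta=\gamma/5$ of $x_\nu$ in the norm $\|\cdot\|_{x_\nu}$. The same holds on the dual side. Lemma 1(b) places the whole segment between the iterates in $\mathcal N_2(\gamma)$, and gives $\mu(x,s)<1/2$ at the end. ∎

## 4 Technical Results

### 4.1 Self-dual problems with hidden chains

Both hard instances are built from the following data.

1. **Cones.** We take a product $\mathcal C\subset\mathbb R^d$ of $n/2$ cones, and interior points $X^0,S^0$ with $X^0\circ S^0=e$ whose barred parts vanish.
2. **Balls.** Some cones are called *balls*. The leading coordinate of $X$ in a ball is fixed and is called its radius. The leading coordinates of the other cones are *free*.
3. **Chains.** We take one or more chains, each with nodes $1,\dots,N$, and assign every node to a cone. For a vector $u$ indexed by the nodes, put $(Ru)_i=u_{i+1}$ along each chain, with $u_{N+1}=0$. Put $H=R-R^\top$.
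4. **Frame.** A *frame* $\Gamma$ is a linear isometry from node vectors to $\mathbb R^d$ that maps each node into the barred coordinates of its cone.
5. **Couplings.** We take a skew-symmetric matrix $B_0$ supported on the free coordinates, and a linear map $Z$ from the free coordinates to the first nodes of the chains, with $\|Z\|\le1$.

Only the frame is hidden from the algorithm. Let $\Pi$ be the orthogonal projector onto the span of the free coordinates and the range of $\Gamma$. Define the skew-symmetric matrices

$$B_1=\Gamma H\Gamma^\top-\Gamma Z+Z^\top\Gamma^\top,\qquad B=B_0+B_1.$$

The SOCOP has $\mathcal K=\mathcal C\times\mathcal C$, $x^0=(X^0,S^0)$ and $c=s^0=(S^0,X^0)$. Its primal variable $x=(X,S)$ is constrained by

$$(I-\Pi)(X-X^0)=0,\qquad\Pi(S-S^0)=B(X-X^0). \tag{5}$$

Let $\mathcal L$ be the direction space of (5), and let $\operatorname{sw}$ exchange the two halves of a vector. The bases are

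$$Q=\begin{pmatrix}\Pi\\ B+I-\Pi\end{pmatrix}(I+B_0)^{-1},\qquad A^\top=\operatorname{sw}Q.$$

The range of $Q$ is $\mathcal L$, which has dimension $d$. Skew-symmetry of $B$ gives $\operatorname{sw}\mathcal L=\mathcal L^\perp$, so $\mathcal L$ is the nullspace of $A$.

We call $u=\Gamma^\top X$ the *node vector* of a primal point. The *input* $u_0$ of a chain is the entry of $Z(X-X^0)$ at its first node. With this convention, (5) says that the barred part of $X$ is $\Gamma u$ and that

$$(\Gamma^\top S)_i=u_{i+1}-u_{i-1},\qquad1\le i\le N. \tag{6}$$

For a free coordinate $a$ of $X$, we write $a'$ for the corresponding coordinate of $S$. We will specify $B_0$ and $Z$ by writing out the equations (5) for these primed variables.

The next lemma collects the properties common to all such problems.

**Lemma 3.**

*(a) The singular values of $A$ and $Q$ lie in $[1/4,4]$.*

*(b) The central points have the form $x_\mu=(X,S)$, $s_\mu=(S,X)$, with $X\circ S=\mu e$. Their leading coordinates and node vector do not depend on $\Gamma$ or on the cone dimensions. If node $i$ lies in the cone with block $X_l$, then*

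$$u_{i-1}=u_{i+1}+\lambda_iu_i,\qquad\lambda_i=\mu/\det X_l>0. \tag{7}$$

*(c) If $\|(\delta X,\delta S)\|\le\rho\,\|(T_S\,\delta X,\ T_X\,\delta S)\|$ on $\mathcal L$ at a central point, then $\sigma_{\min}(M_\mu)\ge1/(4\rho)$.*

*(d) Every feasible pair satisfies $x^\top s_\mu\le x^\top s+n\mu$ for all $\mu>0$.*

*Proof.* (a) Since $B=\Pi B\Pi$ is skew-symmetric, $\|Qz\|=\|(I+B)(I+B_0)^{-1}z\|$. This matrix equals $I+B_1(I+B_0)^{-1}$, and its inverse equals $I-B_1(I+B)^{-1}$. Both have norm at most $1+\|B_1\|\le4$.

(b) The map $(x,s)\mapsto(\operatorname{sw}s,\operatorname{sw}x)$ preserves the central path equations, so uniqueness gives the stated form. Then $\bar S_l=-(\mu/\det X_l)\bar X_l$, and (7) follows from (6). The resulting equations involve only the leading coordinates and $u$.

(c) The two blocks of $M_\mu$ have orthogonal ranges and the same singular values. Now apply (a).

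(d) Expand $(x-x_\mu)^\top(s-s_\mu)=0$ and use $x_\mu^\top s\ge0$. ∎

### 4.2 What products reveal

Let $\Pi_l$ be the coordinate projector onto the $N_l$ nodes of cone $l$. An *exploration* is a sequence of subspaces of node vectors in which $U_0$ is spanned by the first nodes of the chains and

$$U_{j+1}=U_j+\operatorname{span}\{\Pi_lHw_j:\ l\text{ a cone}\}\qquad\text{for some }w_j\in U_j.$$

Each $U_j$ is invariant under every $\Pi_l$ and is supported on the first $j+1$ nodes of each chain. The next lemma adapts the arguments of [10, 17] to show that an algorithm can do no better than explore.

**Lemma 4.** *Suppose an algorithm makes at most $q$ products and reports $p$ pairs. It may be told the restriction of $\Gamma$ to $U_0$. Call a run* confined *if, for some exploration, the node vector of every reported feasible pair with $x^\top s\le2n$ is within distance $1$ of $U_{2q}$.*

*(a) For type D, let each cone with nodes have $N_l+2q+p$ barred coordinates. Then some frame makes the run confined.*

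*(b) For type R, let these cones have sufficiently large dimension. Then some frame and some rule for choosing the errors make the run confined with probability at least $0.9$.*

*Proof.* Each product can be computed from at most two *probes* $v\mapsto(\Pi v,B_1v)$ and known matrices. If $w=\Gamma^\top v$, the answer to a probe is determined by $v$, $\Gamma w$, $\Gamma(Hw-Zv)$ and $Z^\top w$. The node vector of a reported point is $\Gamma^\top z$.

(a) We construct $\Gamma$ during the run, beginning with any choice on $U_0$. Before probe $j$, the frame is defined on $U_j$. Each cone $l$ also has a subspace $Y_l$ of barred coordinates, initially zero, that is orthogonal to $\Gamma U_j$.

Write the barred part of the probe as $\Gamma w_j+v^\perp$, with $w_j\in U_j$ and $v^\perp\perp\Gamma U_j$. Add each block of $v^\perp$ to the corresponding $Y_l$. Then extend $\Gamma$ to $U_{j+1}$, cone by cone, keeping its range orthogonal to every $Y_l$. This determines the answer.

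Treat each reported $z$ in the same way, but without enlarging $U_{2q}$. Finally, extend $\Gamma$ to all node vectors under the same orthogonality condition. There is room for every extension because $\dim Y_l\le2q+p$. The final frame agrees with all the answers and has $\Gamma^\top z\in U_{2q}$ for every reported $z$.

(b) Draw the blocks of $\Gamma$ independently and uniformly at random. On probe $j$, let $\Gamma w_j$ be the projection of $v$ onto $\Gamma U_j$, and answer as if $\Gamma^\top v$ were $w_j$. The history before this probe depends on $\Gamma$ only through its restriction to $U_j$. Given that history, each block of $\Gamma$ is still uniformly distributed on the complement of $U_j$. If cone $l$ has $k_l$ barred coordinates, it follows that

$$\mathbb E\,\|\Gamma^\top v-w_j\|^2\le\|v\|^2\max_l(N_l/k_l).$$

The same estimate holds for each reported $z$.

Fix $\xi'>0$. For large $k_l$, Markov's inequality and a union bound show that, with probability at least $0.9$, all $2q+p$ relative errors are at most $\xi'$. On this event the simulated products have relative error $O(\xi')$, which is at most $\xi$ if $\xi'$ is small. If a simulated answer would exceed the allowed error, the adversary answers exactly from then on.

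By Lemma 3(d), a feasible pair with gap at most $2n$ has $x^\top s^0\le3n$. So $\|z\|$ is bounded independently of the $k_l$, and a small enough $\xi'$ makes the run confined. Averaging over frames gives one fixed frame with the required probability. ∎

For several chains in one cone we need to bound how many can be explored at once. The following inequality is a form of a familiar reproducing kernel estimate for spaces invariant under the backward shift. For $0<\phi<1$, put

$$g_\phi=\sqrt{1-\phi^2}\,(1,\phi,\dots,\phi^{N-1}).$$

**Lemma 5.** *Let $U\subset\mathbb R^J\otimes\mathbb R^N$ be a space of node vectors on $J$ chains with $RU\subset U$, and let $\Pi_U$ be its orthogonal projector. With $e_j$ the standard basis of $\mathbb R^J$,*

$$\sum_{j=1}^J\|\Pi_U(e_j\otimes g_\phi)\|^2\le(1-\phi^2)\dim U.$$

*Proof.* Regard $R$ as an operator on $U$, and take transposes within $U$. Let $E:U\to\mathbb R^J$ read the first node of each chain. Since $\|Eu\|^2=\|u\|^2-\|Ru\|^2$, we have $E^\top E\preceq I-\phi^2R^\top R$.

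Put $W=(I-\phi R)^{-1}$. The left side of the claim equals $(1-\phi^2)\|EW\|_F^2$. Using $\phi RW=W-I$,

$$\|EW\|_F^2\le\operatorname{tr}\big[W^\top W-(W-I)^\top(W-I)\big]=\operatorname{tr}(W+W^\top-I).$$

Because $R$ is nilpotent, $\operatorname{tr}W=\dim U$, and the result follows. ∎

## 5 Analysis of the Lower Bounds

In this section $n$ is even and sufficiently large, and $\kappa\ge n$. All $O(\cdot)$ and $o(1)$ terms are uniform in $\kappa$.

In both constructions, most cones of $\mathcal C$ are half-lines with free coordinates $\tau_1,\dots,\tau_m$, starting at $\tau_k=\tau_k'=1$. For an integer parameter $J$, they define a *clock*

$$\tau=\frac1m\sum_k\tau_k,\qquad t=4J(1-\tau).$$

Because $m$ is large, the rest of the problem barely affects the clock, and $\tau$ stays comparable to $\mu$.

### 5.1 Following the central path

In the first instance, the clock selects one of $J\asymp\sqrt n$ chains at a time. All the chains lie in a single ball, so the algorithm cannot separate them by looking at individual cones.

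Let $\beta$ be a large absolute constant, to be fixed in Lemma 6. Put

$$C=100\beta^2,\qquad J=\lfloor\sqrt n/(100C)\rfloor,\qquad L=\lfloor\kappa/64\rfloor,\qquad N=2JL.$$

Besides the $m=n/2-J-2$ clock variables, take half-lines $a_1,\dots,a_J,\zeta$ and one ball of radius $\sqrt L$. The ball contains $J$ chains, with node values $u_{j,i}$. The equations are

$$\begin{aligned}
u_{j,0}&=\frac\beta J(a_j-a_j^0),&\qquad a_j'&=\zeta+\frac CJ(j^2-2jt)+\frac\beta Ju_{j,1},\\
\zeta'&=J-\sum_ja_j,&\tau_k'&=1-\frac{8C}m\sum_jj\,(a_j-a_j^0).
\end{aligned}$$

Comparing coefficients shows that they have the skew-symmetric form (5), with $\|Z\|=\beta/J\le1$. The starting values are $a_j^0=1/(\zeta^0+Cj^2/J)$, where $\zeta^0>0$ is chosen so that $\sum_ja_j^0+1/\zeta^0=J$. These values give $X^0\circ S^0=e$, and $\sum_ja_j^0\le2J/C$.

**Lemma 6.** *For a suitable $\beta$, this problem is $\kappa$-conditioned on $[1/4,1]$. Moreover, with $\phi_*=1-\beta^2/(2L)$, there are $\mu_1,\dots,\mu_J\in(1/2,1)$, independent of the frame, at which the central node vectors satisfy*

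$$\big\|u(\mu_j)/\sqrt L-e_j\otimes g_{\phi_*}\big\|\le1/10.$$

*Proof.* Consider the central point at $\mu\in[1/4,1]$. Since $\sum_ja_j<J$, we have $|\tau_k'-1|\le8CJ^2/m\le1/4$. Hence $\tau_k=\tau\le4\mu/3$ and $|t|\le4J$. The inputs satisfy $|u_{j,0}|\le\beta$ and $\sum_ju_{j,0}^2\le2\beta^2$.

All nodes have the same coefficient $\lambda=\mu/(L-\|u\|^2)$ in (7). Let $\phi\in(0,1)$ solve $1/\phi-\phi=\lambda$. As $N$ is even, the solution of (7) is

$$u_{j,i}=u_{j,0}\,\frac{\phi^i+(-1)^i\phi^{2N+2-i}}{1+\phi^{2N+2}}. \tag{8}$$

In particular $|u_{j,1}|\le|u_{j,0}|$. Multiplying (7) by $u_{j,i}$ and summing gives $\lambda\|u\|^2=\sum_ju_{j,0}u_{j,1}$. Therefore

$$\lambda L=\mu+\sum_ju_{j,0}u_{j,1}\in[1/4,\ 1+2\beta^2]. \tag{9}$$

*Conditioning.* If $\zeta'\ge J/2$, then $\zeta\le2/J$. Otherwise some $a_j\ge1/2$, so $a_j'\le2$, and the equation for $a_j'$ gives $\zeta\le9CJ$. In either case every $a_j'$ is at most $19CJ\le2\sqrt L$.

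Together with (9), this shows that all eigenvalues of $X$ and $S$ are at most $\omega=2\sqrt L$. Since $X\circ S=\mu e$, they are also at least $1/(4\omega)$. Lemma 3(c) gives $\sigma_{\min}(M_\mu)\ge1/(16\omega)\ge\omega/\kappa$.

*Selection of a chain.* We have $t=0$ at $\mu=1$ and $t\ge4J/3$ at $\mu=1/2$. Choose $\mu_j$ with $t=j$. At this point, for $l\ne j$,

$$a_l'>a_l'-a_j'\ge\frac{C(l-j)^2-2\beta^2}J\ge\frac{C(l-j)^2}{2J}.$$

Thus $\sum_{l\ne j}a_l\le7J/C$. Also $a_j'>0$ gives $\zeta\ge C/(2J)$, so $\zeta'\le2J/C$. The vector of inputs $u_0\in\mathbb R^J$ therefore satisfies

$$\|u_0/\beta-e_j\|\le18/C\le\beta^{-2}.$$

By (9), $1-\phi=(1+o(1))\lambda/2$ and $\phi^N=o(1)$. Equations (8) and (9) now give

$$u=\lambda^{-1/2}\,u_0\otimes(g_\phi+o(1)),\qquad r:=\lambda L/\beta^2=1+O(\beta^{-2})+o(1).$$

Summing a geometric series gives $g_\phi^\top g_{\phi_*}=2\sqrt r/(1+r)+o(1)$, and both vectors have norm $1-o(1)$. So the distance in the lemma is $O(\beta^{-2})+o(1)$. It is at most $1/10$ if we first take $\beta$ large and then $n$ large. ∎

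We can now show that the upper bound for PATH is optimal.

**Theorem 2.** *Let $n$ be even and sufficiently large, and let $\kappa\ge n$. Every algorithm of type D or R for PATH needs $\Omega(\sqrt n\,\kappa)$ products in the worst case. For type D this holds already with $K=O(n\kappa)$.*

*Proof.* Suppose an algorithm uses at most $q=\lfloor JL/(4\beta^2)\rfloor$ products. The value $\mu(x,s)$ is an affine function of $(z,y)$ with coefficients determined by $Q^\top s^0$ and $Ax^0$. These depend only on the restriction of $\Gamma$ to $U_0$. So we may have the algorithm report, for each $j$, a point of its curve with $\mu(x,s)=\mu_j$.

Apply Lemma 4 with $p=J$. There is a run that is both successful and confined. Let $U=U_{2q}$ be its explored space.

Only one cone contains nodes, so $\dim U\le J+2q$. Since $2q<N$, each vector $w_i$ of the exploration vanishes on the last nodes, and hence

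$$RHw_i=R^2w_i-w_i.$$

Starting from $RU_0=\{0\}$, induction gives $RU\subset U$.

Let $\hat u^j$ be the node vector of the $j$th reported point. In a ball of radius $\sqrt L$, the Hessian of $F$ restricted to the barred coordinates is at least $I/L$. By Lemma 1(a),

$$\|\hat u^j-u(\mu_j)\|\le\sqrt{L/8}.$$

Lemma 6 and confinement then give

$$\operatorname{dist}(e_j\otimes g_{\phi_*},\,U)\le\frac1{10}+\frac1{\sqrt8}+\frac1{\sqrt L}<0.46.$$

As $\|g_{\phi_*}\|=1-o(1)$, each term of the sum in Lemma 5 is at least $3/4$. Hence

$$\frac34J\le\frac{\beta^2}L(J+2q)\le\Big(\frac12+o(1)\Big)J,$$

a contradiction. Finally, Lemma 4(a) gives $K=O(n+JN)=O(n\kappa)$ for type D. ∎

### 5.2 Solving the problem

The second instance has one chain of length about $n^{1/5}\kappa$. Such a long chain would normally be too ill-conditioned. We prevent this by placing *gates* along it at spacing about $\kappa$. A gate is a nearly active constraint $|u_i|\le a$, whose bound $a$ is controlled by the clock.

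The gates hold the chain in place, so the Newton matrix is conditioned as if the chain were cut into short pieces. They are invariant under rotation, so they reveal nothing about the frame.

Put

$$J=\lfloor n^{1/5}\rfloor,\qquad\alpha=\sqrt J,\qquad\Lambda=4\alpha J,\qquad P=8\Lambda.$$

Let $L\ge J^{9/2}$ be an odd integer, to be chosen in Theorem 3, and take one chain with $N=JL$ nodes. The cones are as follows.

- For $1\le j\le J$, node $jL$ has its own cone, called gate $j$, with free leading coordinate $a_j$. There is also a half-line with coordinate $\eta_j$.
- The other nodes are distributed evenly among $2J^4$ balls of radius $\varrho=8\sqrt{LJ}$. Half of the balls hold even nodes and half hold odd nodes, so each holds at most $L/J^3$ nodes.
- The remaining $m=n/2-2J^4-2J\ge J^5/4$ cones form the clock.

With $d_j=\alpha(t-j)$, the equations are

$$u_0=d_0,\qquad a_j'=P-\eta_j,\qquad\eta_j'=a_j-d_j,\qquad\tau_k'=1-\frac\Lambda m\Big(u_1+\sum_j(\eta_j-\eta_j^0)\Big).$$

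These have the form (5), with $\|Z\|=\Lambda/\sqrt m\le1$. At the start, $a_j^0$ is the positive root of $1/a+1/(a+\alpha j)=P$, and $\eta_j^0=1/(a_j^0+\alpha j)$.

Write $v_j=u_{jL}$ for $0\le j\le J$, and $f_j=u_{jL-1}-u_{jL+1}$ for $1\le j\le J$. At a central point, $f_j$ and $v_j$ have the same sign, and

$$(a_j+v_j)(a_j'-f_j)=(a_j-v_j)(a_j'+f_j)=\eta_j\eta_j'=\mu. \tag{10}$$

We first describe the central path.

**Lemma 7.** *The following hold at every central point with $0<\mu\le1$.*

*(a) We have $|t|\le4J$, $\tau_k'\in[1/2,3/2]$ and $|u_i|\le2\Lambda$. In every ball, $\|\bar X_l\|\le\varrho/2$.*

*(b) For each $j$, either $\eta_j\ge P/2$ or $a_j'-|f_j|\ge P/4$. Moreover $a_j\le\max\{d_j,0\}+1$.*

*(c) For each $j$, $a_j'\ge\alpha/2$.*

*Proof.* Solving (7) backward from $u_{N+1}=0$ shows that all the $u_i$ have the sign of $u_0$ and that $|u_{i+2}|\le|u_i|$. In particular $|f_j|\le|u_{jL-1}|$.

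Since $\tau>0$, we have $t<4J$. If $t<0$, then $u_1\le0$, and $\eta_j<P$ gives $\tau_k'\ge1-\Lambda JP/m=1-O(1/J)$. Then $\tau\le2$, so $t\ge-4J$. Hence $|u_i|\le|u_0|\le\Lambda$ for all even $i$.

We use two observations. First, (b) holds for any $j$ with $|f_j|\le P/4$. Indeed, if $\eta_j\ge P/2$, then $a_j=d_j+\mu/\eta_j\le d_j+1$. Otherwise $a_j'-|f_j|\ge P/4$, and (10) gives $a_j\le1$.

Second, suppose all nodes of a ball are at most $2\Lambda$ in absolute value. Then $\|\bar X_l\|^2\le64L\le\varrho^2/4$. Its nodes have $\lambda_i\le1/(48LJ)$, and so

$$\lambda_i|u_i|\le\alpha/(6L). \tag{11}$$

The second observation applies to the even balls. The first applies to $j=1$, because $L-1$ is even. Summing (7) over $i=2,4,\dots,L-1$ gives

$$|u_1|\le|v_1|+\alpha/12\le a_1+\alpha/12\le2\Lambda.$$

Thus all nodes are bounded by $2\Lambda=P/4$, and both observations apply everywhere. Also $|\tau_k'-1|\le\Lambda(2\Lambda+JP)/m=O(1/J)$. This proves (a) and (b).

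For (c), suppose first that $d_j\le0$. Then $a_j'\ge\mu/a_j\ge\mu/\eta_j'=\eta_j$, so $a_j'\ge P/2$.

Now consider the indices with $d_j>0$. If there are any, all the $u_i$ are nonnegative. We prove by induction that $v_j\ge d_j-1$, starting from $v_0=d_0$. Summing (7) between consecutive gates and using (11) and (b),

$$u_{jL-1}\ge v_{j-1}-\frac\alpha{12}\ge d_j+\alpha-1-\frac\alpha{12},\qquad u_{jL+1}\le d_j+1+\frac\alpha{12}.$$

For $j<J$, the second inequality uses $v_{j+1}<a_{j+1}\le d_j+1$. For $j=J$, it holds because $u_{N+1}=0$. Hence

$$a_j'>f_j\ge5\alpha/6-2\ge\alpha/2.$$

By (10), $a_j-v_j\le1$. Since $a_j>d_j$, the induction continues. ∎

The next lemma shows that the condition number is governed by the spacing $L$ of the gates.

**Lemma 8.** *This problem is $C_1L$-conditioned on $[n^{-2/3},1]$, for an absolute constant $C_1$.*

*Proof.* By Lemma 7, all eigenvalues of $X$ and $S$ are at most $\omega=2\varrho=16\sqrt{LJ}$. Take $(\delta X,\delta S)\in\mathcal L$ with

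$$\|T_S\,\delta X\|^2+\|T_X\,\delta S\|^2=1.$$

By Lemma 3(c), it suffices to show that $\|(\delta X,\delta S)\|=O(\sqrt{L/J})$. Let $\varepsilon_j^2$ be the contribution of gate $j$ and the half-line $\eta_j$ to the sum above, so that $\sum_j\varepsilon_j^2\le1$.

*The clock.* Since $\tau_k'\ge1/2$, we have $\sum_k\delta\tau_k^2\le4$. Therefore

$$|\delta v_0|=\alpha|\delta t|\le2\Lambda/\sqrt m=O(1/J).$$

*The gate components of $\delta X$.* If $a_j'-|f_j|\ge P/4$, then $|\delta a_j|$ and $|\delta v_j|$ are at most $4\varepsilon_j/P$.

Otherwise $\eta_j\ge P/2$, so $|\delta a_j-\alpha\,\delta t|=|\delta\eta_j'|\le2\varepsilon_j/P$. The largest eigenvalue of $T_S$ on the gate is at least $\alpha/2$, by Lemma 7(c). Projecting onto its eigenvector gives $|\delta a_j\pm\delta v_j|\le2\sqrt2\,\varepsilon_j/\alpha$ for one choice of sign.

In both cases $|\delta a_j|+|\delta v_j|=O(1/J+\varepsilon_j/\sqrt J)$. Hence

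$$\sum_{j\ge1}\delta a_j^2+\sum_{j\ge0}\delta v_j^2=O(1/J). \tag{12}$$

*The chain.* On the balls $T_X\succeq(\varrho/2)I$, so the part of $\delta S$ in the balls has norm at most $2/\varrho$. By (6),

$$\sum_{i:\ L\,\nmid\, i}(\delta u_{i+1}-\delta u_{i-1})^2\le4/\varrho^2.$$

As $L$ is odd, each node between $(j-1)L$ and $jL$ has the parity of one of these two endpoints. It is joined to that endpoint by fewer than $L$ of the differences above, all from the same segment. The Cauchy–Schwarz inequality and (12) give

$$\|\delta u\|^2=O\Big(L\sum_j\delta v_j^2+L^2/\varrho^2\Big)=O(L/J). \tag{13}$$

*The gate components of $\delta S$.* Note that $\sqrt{L/J}\ge J^{7/4}$. If $\mu\ge1/4$, the eigenvalues of $X$ on the gates are at least $\mu/(2P)$ by (10). So these components have norm at most $8P=O(J^{3/2})$.

If $\mu\le1/4$, then $\tau\le1/2$, so $t\ge2J$ and $a_j\ge\alpha J$. The eigenvalue $a_j+v_j\ge1$ of $T_X$ gives $|\delta a_j'-\delta f_j|\le\sqrt2\,\varepsilon_j$. Also $\sum_j\delta f_j^2=O(L/J)$ by (13). On the remaining directions of the gate, $T_X$ has eigenvalue

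$$\sqrt{\mu a_j/a_j'}\ge\sqrt{\mu/32}.$$

The components of $\delta S$ in these directions have total norm $O(n^{1/3})=O(J^{5/3})$.

*The other coordinates.* We have $\delta\eta_j=-\delta a_j'$ and $\delta\eta_j'=\delta a_j-\alpha\,\delta t$, which are already bounded. The vector $(\delta\tau_k')_k$ has norm at most

$$\frac{\Lambda}{\sqrt m}\big(|\delta u_1|+\sqrt J\,\|\delta\eta\|\big)=O(\sqrt{L/J}).$$

This accounts for every component. ∎

It remains to show that a nearly optimal point must reach the end of the chain.

**Theorem 3.** *Let $n$ be even and sufficiently large, and let $\kappa\ge n$. Every algorithm of type D or R for OPT$(n^{-2/3})$ needs $\Omega(n^{1/5}\kappa)$ products in the worst case. For type D this holds already with $K=O(n\kappa)$.*

*Proof.* Let $L$ be the largest odd integer with $C_1L\le\kappa$. Since $\kappa\ge n\ge J^5$, we have $L\ge J^{9/2}$ for large $n$, and Lemma 8 applies.

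Suppose an algorithm uses at most $q=\lfloor N/3\rfloor$ products. By Lemma 4, it has a run that is both successful and confined. Mark the reported primal point with hats. All vectors of $U_{2q}$ vanish at node $N$, so $|\hat v_J|\le1$.

Apply Lemma 3(d) with $\mu=1/n$. It gives

$$\hat x^\top s_\mu\le2n^{1/3}+1=O(J^{5/3}), \tag{14}$$

and every cone contributes a nonnegative term to the left side. The clock contributes at least $m\hat\tau/2$. Hence $\hat\tau\le1/2$ and $\hat t\ge2J$. Feasibility requires $\hat\eta_J'\ge0$, so $\hat a_J\ge\alpha J$.

By Lemma 7(c), the last gate contributes

$$a_J'\hat a_J-f_J\hat v_J\ge a_J'(\alpha J-1)\ge J^2/4.$$

This contradicts (14). So more than $N/3=\Omega(n^{1/5}\kappa)$ products are needed. For type D there are $O(J^4)$ cones of dimension $O(JL)$, which gives $K=O(n\kappa)$. ∎

### 5.3 Consequences for the quantum interior point method

The methods of [2, 3] call a quantum oracle $O_{LS}$ that returns a classical vector with a fixed relative residual. Consider any deterministic algorithm that uses exact products and such an oracle, and that is correct for every answer meeting the residual guarantee. It may call the oracle on any nonsingular matrix $[D_1Q,\ D_2A^\top]D_3$, where $D_1,D_2,D_3$ are matrices it has computed. This includes all Monteiro–Zhang scalings, warm starts, and preconditioners built from earlier solves.

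**Corollary 1.** *Let $n$ be even and sufficiently large, and let $\kappa\ge n$. Suppose such an algorithm makes $q$ products and calls $O_{LS}$ on matrices with condition numbers $\kappa_1,\kappa_2,\dots$. In the worst case, $q+\sum_i\kappa_i$ is $\Omega(\sqrt n\,\kappa)$ for PATH and $\Omega(n^{1/5}\kappa)$ for OPT$(n^{-2/3})$.*

*Proof.* The conjugate gradient method on the normal equations gives a valid answer to call $i$ with $O(\kappa_i)$ products. This yields an algorithm of type D, to which Theorems 2 and 3 apply. ∎

The analysis in [3] charges each call in proportion to $\kappa_i$. Corollary 1 shows that no change to the outer loop can lower the total factor $\sqrt n\,\kappa$ while the method stays in the short-step neighborhood, unless it performs $\Omega(\sqrt n\,\kappa)$ classical products instead.

## 6 Conclusion

For $\kappa$-conditioned SOCOPs with $\kappa\ge n$, the product of the iteration count and the condition number is the exact order of the matrix–vector cost of following the central path through one halving of the gap. Solving the problem is cheaper. Up to a logarithmic factor, its deterministic cost at accuracy $\epsilon=n^{-2/3}$ lies between $n^{1/5}\kappa$ and $n^{1/4}\kappa$.

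The main open question is the exponent between these two values. We also do not know whether the $n^{1/4}\kappa$ bound holds when only the condition number of $M_\mu$ is bounded, or whether the lower bounds extend to randomized algorithms with exact products. Our results do not limit quantum algorithms that access the data coherently by other means than the black-box solver.
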